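# Multimodal Bandits with Shared Markovian Modes: Probing & Minimax Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rewards driven by market regimes or user sessions are multimodal, and the hidden mode persists between rounds. Jain, Bhatt and Koppel (2026) rank arms by metrics of the modes, such as the largest mode mean. They obtain regret $\widetilde O(N^{1/3}T^{2/3})$ for independent modes and leave Markovian mode-switching open. We determine the minimax regret, up to logarithmic factors, when $3\le N\le T$ arms share one hidden chain with a fixed number $M$ of modes. We assume that the transition probabilities and the determinant of the transition matrix are bounded away from zero, that rewards have bounded fourth moments, and that some arm separates a known number $k$ of the modes. For the max-mean metric, the minimax regret is $\widetilde\Theta(N^{1/3}T^{2/3})$ if $k=M$. If $k<M$, it is $\widetilde\Theta(N^{1/4}T^{3/4}+T^{\gamma/(\gamma+1)})$ for an explicit rational $\gamma(M,k)$. With three modes, the exponents of $T$ are $9/10$, $27/32$ and $2/3$ for $k=1,2,3$. The lower bounds use unit-variance Gaussian modes and a chain that redraws its mode at a known rate. The upper bounds need no parametric family and hold for every Wasserstein-Lipschitz metric.

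## 1 INTRODUCTION

In a multimodal bandit, the reward of each arm is a mixture, and the learner cares about the components of that mixture. Jain et al. (2026) introduced this problem for mixtures of $M$ Gaussians. For $N$ arms and $T$ rounds they prove a lower bound of order $\sqrt T$. They also prove an upper bound of order $N^{1/3}T^{2/3}$, which requires every arm to be well separated and expectation maximization to be well initialized. Their mode is redrawn in every round, and they list Markovian mode-switching as an open direction.

A mode that persists and is common to the arms changes what can be learned. An arm that reveals the mode becomes a *probe*: the learner pulls it and then pulls another arm before the mode changes. The probe may be a poor arm, however, and it may distinguish only some of the modes. We determine how much such a probe is worth.

**Motivating application.** A platform wants the title that most appeals to its most receptive audience, and each user stays for several recommendations. One polarizing title shows whether the current user is an enthusiast, but it cannot tell two kinds of casual viewer apart. Showing it is costly. The platform must decide how often to show it, and how much to infer from the leading titles alone.

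**Related Literature and Novelty.** For independent samples from a strongly identifiable $M$-component mixture near one with $k$ components, Heinrich and Kahn (2018) found the estimation rate $n^{-1/(4(M-k)+2)}$. Wu and Yang (2020) developed the interpolation method for comparing moments that we build on. Doss et al. (2023) obtained $(d/n)^{1/4}+n^{-1/(4M-2)}$ for Gaussian location mixtures in dimension $d$. Our case $k=1$ is a bandit counterpart of that rate. With unknown unequal variances, the rate is $n^{-1/(8M-4)}$ (Nguyen et al., 2026). For hidden Markov models, Abraham et al. (2023) give sharp rates with two states, and Pham et al. (2026) give separation-dependent bounds. In these works every observation has the same cost.

The closest algorithm is that of Kwon et al. (2022) for episodic latent bandits. They combine a small core set of actions with moment matching, and we borrow this design. Their guarantee concerns the number of episodes needed to learn a policy with near-optimal expected reward. Zhou et al. (2021) bound the regret in expected reward under a shared hidden chain, assuming a full-rank matrix of means. Informative arms in latent bandits are studied by Galozy and Nowaczyk (2022) and Jin et al. (2026). It is known from partial monitoring that a costly revealing action can force regret $T^{2/3}$ (Bartók et al., 2014).

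Our main new ingredient handles a probe that reveals the mode only in part. It is a sharp comparison inequality for moments known at two accuracies: a coarse one for moments that involve the probe, and a fine one for the rest.

Our **main contributions are as follows:**

- We prove lower bounds on max-mean regret for every $M\ge2$ and $k\le M$, using Gaussian modes (Theorem 3.1). In particular, the order $N^{1/3}T^{2/3}$ cannot be improved, beyond logarithms, when only one arm is guaranteed to be fully separated.
- We show that persistence is essential. With independent modes, a fully separated arm does not bring the exponent below $1-1/(4M-2)$ (Proposition 3.2).
- Under assumptions (C1)–(C3) below, we match Theorem 3.1 in both $N$ and $T$, up to logarithms, for every Wasserstein-Lipschitz metric (Theorem 3.5). The algorithm needs no initialization and is not told which arm is the probe.

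**Notation.** We write $[n]=\{1,\dots,n\}$, $\delta_x$ for a point mass, and $W_1$ for the 1-Wasserstein distance. Divided differences are written $f[z_1,\dots,z_n]$. For a polynomial $p$, $\|p\|$ is the sum of the absolute values of its coefficients. Constants $c,C>0$ may change between lines and depend only on the parameters $M,B,\bar w,\lambda,\Delta,s$ introduced below. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide these constants and a factor $(\log T)^C$.

## 2 ARM ORDERING UNDER MODE-SWITCHING

A hidden Markov chain $(Z_t)$ on $[M]$, with $M\ge2$, has transition matrix $P$ and starts from its stationary law $w$. The actions do not affect it. In round $t$ the learner picks $a_t\in[N]$ and observes only a reward $r_t$. If $(Z_t,a_t)=(m,i)$, this reward is a fresh draw from a law with mean $\mu^i_m$ and variance $\nu^i_m$. Arm $i$ is therefore a mixture with parameters

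$$\theta^i=\sum_{m=1}^M w_m\,\delta_{(\mu^i_m,\nu^i_m)} .$$

We make three assumptions.

**(C1)** (*Bounded moments*) Every reward law has fourth moment at most $B$.

**(C2)** (*Mixing and persistence*) Every entry of $P$ is at least $\bar w>0$, and $|\det P|\ge\lambda>0$. In particular, $w_m\ge\bar w$.

**(C3)** (*Partial probe*) Some arm has $k$ mode means that are pairwise at least $\Delta>0$ apart.

Assumption (C3) is vacuous for $k=1$. The learner knows $T,M,k,B,\bar w,\lambda,\Delta$, but not $P$, the reward laws, or which arm satisfies (C3).

**Definition 2.1.** (Wasserstein sensitivity) A metric $m_f$ is *$\rho$-sensitive* if $|m_f(\theta)-m_f(\theta')|\le\rho\,W_1(\theta,\theta')$ for all admissible $\theta,\theta'$.

This is more restrictive than the coordinatewise sensitivity of Jain et al. (2026). The learner knows $m_f$ and $\rho$. A real Lipschitz function extends to any larger metric space with the same constant, so we regard $m_f$ as defined on all finitely supported laws on $\mathbb R^2$.

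**Example 2.2.** Let $\phi(\mu,\nu)$ be 1-Lipschitz. Then $\sum_m w_m\phi(\mu_m,\nu_m)$ is 1-sensitive. The metrics $\max_m\phi(\mu_m,\nu_m)$ and $\min_m\phi(\mu_m,\nu_m)$ are $(1/\bar w)$-sensitive, because every atom has mass at least $\bar w$. This covers the *max-mean* $\max_m\mu_m$ and the spread. When variances are bounded below, it also covers the minimum CVaR and the $w$-weighted Sharpe ratio.

## 3 MINIMIZING REGRET UNDER MODE-SWITCHING

As in Jain et al. (2026), the pseudo-regret is

$$\mathsf R_T=\mathbb E\sum_{t=1}^T\Big(\max_i m_f(\theta^i)-m_f(\theta^{a_t})\Big).$$

The probe may fail to distinguish as many as $K=M-k+1$ modes. Put $q=2K-1$ and

$$\beta=\max_{j\in\{0,\dots,k-1\}}\frac{(q+j-1)(2M-1-j)}{q+j},\qquad \gamma=2q-\frac{q-1}{\beta}. \tag{1}$$

Define the per-round rate

$$\epsilon_*=\begin{cases}(N/T)^{1/3}, & k=M,\\[2pt] (N/T)^{1/4}+T^{-1/(\gamma+1)}, & k<M.\end{cases}$$

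For a target accuracy $\epsilon\in(0,1]$, we always write

$$\eta=\epsilon^{\gamma/2},\quad \zeta=\eta\sqrt\epsilon,\quad D=\epsilon^{1/(2\beta)},\qquad\text{so that}\qquad \zeta=\eta D^\beta,\quad \eta D^{q-1}=\epsilon^q. \tag{2}$$

Since $\beta>0$ and $\beta\ge q-1$, we have $\max\{2,2q-1\}\le\gamma\le2q$.

### 3.1 Lower Bound on Regret

**Theorem 3.1.** *Fix $M\ge2$, $k\in[M]$, $\Delta>0$ and $s\in(0,1)$. Let $T$ be sufficiently large and $3\le N\le T$. Consider instances that satisfy (C3) and have unit-variance Gaussian modes, means in $[-1-M\Delta,1]$, weights $w_m\ge1/(2M)$, and $P=sI+(1-s)\mathbf 1w^\top$. For the max-mean metric, every policy has, on one of these instances,*

$$\boxed{\mathsf R_T=\widetilde\Omega(T\epsilon_*).}$$

These instances satisfy (C1) and (C2) whenever $\bar w\le(1-s)/(2M)$, $\lambda\le s^{M-1}$, and $B$ is large enough in terms of $M\Delta$. All proofs are in Appendix A.

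The construction explains (1). One arm hides a change of order $\epsilon$ in its largest mean inside the $q$-th moment of $K$ nearly equal modes. Its other $k-1$ modes are perturbed so as to cancel most of this change in the arm's own moments. Of these, $j$ lie at distance of order $D$ and change only their means. The rest lie farther away and change both mean and weight. The remaining signal has size $\zeta$ without the probe and $\eta$ with it. Detecting it costs regret $\epsilon\zeta^{-2}$ or $\eta^{-2}$, and both equal $\epsilon^{-\gamma}$.

**Proposition 3.2.** *In the setting of Theorem 3.1, take $s=0$ instead, so that the modes are independent. Even for $k=M$, every policy has max-mean regret $\widetilde\Omega(T^{1-1/(4M-2)})$ on some instance.*

### 3.2 A Moment Oracle and the Upper Bound

Jain et al. (2026) ask for a confidence oracle for the mixture parameters. Under (C2) there is an oracle for their moments, and it needs no separation.

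Call the vectors $(\mu^i_m)_m$ and $((\mu^i_m)^2+\nu^i_m)_m$ the two *features* of arm $i$. Vectors are multiplied entrywise, and $\langle\mathbf x\rangle=\sum_m w_mx_m$.

**Lemma 3.3.** (Moment oracle) *Assume (C1) and (C2). Let $\mathbf x_1,\dots,\mathbf x_n$ be features, with $n\le4M$, and let $\xi\in(0,1]$. There is a procedure that makes at most $C\xi^{-2}\log T$ pulls, all of arms that own these features, and estimates $\langle\mathbf x_1\cdots\mathbf x_n\rangle$ within $\xi$. Conditionally on the past, it fails with probability at most $T^{-2}$.*

Fix $A=\max\{1,B\}+\sqrt{5/\bar w}$. A *list* is a probability measure $\sum_{m=1}^M w_m\delta_{(b_m,y_m,z_m)}$ on $[-A,A]^3$ with all $w_m\ge\bar w$. Its *moments* are the integrals of $b^uy^vz^{v'}$ with $u\le2M-1$ and $v+v'\le2M-1$. A moment is *probe-free* if $u=0$.

**Proposition 3.4.** (Comparison at two accuracies) *Consider two lists, the first of which has $k$ values $b_m$ that are pairwise at least $\Delta/2$ apart. Suppose their moments differ by at most $2\eta$, and their probe-free moments by at most $2\zeta$. Then their $(y,z)$-marginals are within $C\epsilon$ in $W_1$.*

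In Algorithm 1, $\mathbf b$ is the mean feature of a probe, and $\mathbf y^i,\mathbf z^i$ approximate the features of arm $i$. The algorithm accesses these vectors only through the oracle.

---

**Algorithm 1** Probe and eliminate

1. Find an arm with $k$ means pairwise at least $\Delta/2$ apart (Appendix A.5, Step 1). Let $\mathbf b$ be its mean feature. Declare all arms active.
2. **For** $\epsilon=1,\frac12,\frac14,\dots$, while $\epsilon\ge\epsilon_*$:
   - (a) If $k=M$, let $\mathbf y^i,\mathbf z^i$ be the features of each active arm $i$. If $k<M$, build a *core set* of $O(\log T)$ features of active arms. Let $\mathbf y^i,\mathbf z^i$ be known linear combinations of them, within $C\epsilon$ of the features of arm $i$ (Appendix A.5, Step 2).
   - (b) For each active $i$, estimate the moments of $\sum_m w_m\delta_{(b_m,y^i_m,z^i_m)}$ within $\eta$, and the probe-free ones within $\zeta$. If $k<M$, query only products of $\mathbf b$ and core features.
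   - (c) For each active $i$, fit any list that meets these tolerances. Let $\hat\theta^i$ be its image under $(b,y,z)\mapsto(y,z-y^2)$.
   - (d) Deactivate each arm whose score $m_f(\hat\theta^i)$ is more than $2C_0\rho\epsilon$ below the best active score. The constant $C_0$ is fixed in Appendix A.5.
3. Play any active arm until round $T$.

---

**Theorem 3.5.** *Assume (C1)–(C3), let $3\le N\le T$, and let $m_f$ be $\rho$-sensitive. Then Algorithm 1 satisfies*

$$\boxed{\mathsf R_T=\widetilde O(\rho\,T\epsilon_*).}$$

Hence the minimax max-mean regret is $\widetilde\Theta(T\epsilon_*)$ on every class (C1)–(C3) that contains the instances of Theorem 3.1.

## 4 VALUES OF THE EXPONENT

For fixed $N$, the minimax exponent of $T$ is $\gamma/(\gamma+1)$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $M=2$ | $5/6$ | $2/3$ | | |
| $M=3$ | $9/10$ | $27/32$ | $2/3$ | |
| $M=4$ | $13/14$ | $65/72$ | $39/46$ | $2/3$ |

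**Insight 1: The estimation rate does not determine the regret.** The local rate $n^{-1/(2q)}$ of Heinrich and Kahn (2018) suggests two exponents. If informative pulls were cheap, one would expect $1-1/(2q)$. If all information had to be bought at constant cost, one would expect $1-1/(2q+1)$. For $1<k<M$, the true exponent lies strictly between these.

**Insight 2: The maximum in (1) is needed.** For $(M,k)=(6,5)$, it is attained only at $j=1$, and the exponent is $86/101$. Our hard instance then places the modes of one arm at three different scales.

**Conclusion and Limitations.** We have determined the polynomial dependence of the minimax regret on $N$ and $T$ when the arms share a persistent hidden mode. Assumption (C2) excludes independent modes, and our hard arms are not separated. Our results therefore do not address the conjecture of Jain et al. (2026) that $\sqrt T$ regret is attainable in their original setting. We have not optimized the logarithms or the dependence on $M$, and we make no claim of computational efficiency.

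**Future Work.** Two natural problems are adaptation to an unknown $k$, and the transition to independent modes when $\lambda$ decreases with $T$.

# Appendix

## A PROOFS

### A.1 Proof of Theorem 3.1

*Proof Outline:* Steps 1 and 2 reduce the theorem to finding pairs of mixtures that are close on smooth test functions. Step 3 gives the terms that depend on $N$. Steps 4 and 5 give the exponent $\gamma$.

**Step 1: Divergence of an adaptive policy.** Generate the chain by redrawing the mode from $w$ with probability $1-s$ in each round. The redraws cut $[T]$ into *blocks*, and the law of this partition is the same in every instance. Choose $L=\lceil C\log T\rceil$ with $Ts^L\le1/2$. With probability at least $1/2$, no block is longer than $L$. Condition on such a partition. The modes of the blocks are then independent with law $w$.

Split the modes into group $0$, equal to $[K]$, and singleton groups $1,\dots,k-1$. Arm $N$ is the probe. Its mean on group $l$ is $-1-l\Delta$, so (C3) holds. All other means lie in $\mathcal J=[-L^{-2},L^{-2}]$, so the probe has gap at least $1/2$. Write $\|f\|_*=\max_{0\le r\le2M}\sup_{\mathcal J}|f^{(r)}|$.

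We compare instances $\mathcal I,\mathcal I'$ that differ only in $w$ and in the means of one arm $i<N$, the *contender*. Every other non-probe arm has the same mean in all modes. Let $G_l=\sum_{m\in\text{group }l}w_m\delta_{\mu^i_m}$ under $\mathcal I$, and define $G_l'$ likewise under $\mathcal I'$.

**Lemma A.1.** *Suppose that, for all smooth $f$,*

$$\max_l\Big|\int f\,d(G_l'-G_l)\Big|\le Ce_1\|f\|_*,\qquad\Big|\sum_l\int f\,d(G_l'-G_l)\Big|\le Ce_0\|f\|_*. \tag{3}$$

*Let $n_1$ and $n_0$ count the blocks with and without a probe pull. Then the conditional laws of the observed history satisfy*

$$\mathrm{KL}(\mathcal I\,\|\,\mathcal I')\le CL^{8M}\big(e_1^2\,\mathbb E_{\mathcal I}n_1+e_0^2\,\mathbb E_{\mathcal I}n_0\big)+1/T .$$

*If $w=w'$, only blocks in which the contender is pulled need to be counted.*

*Proof.* Suppose the contender is pulled $n$ times in a block, with total reward $X$. Put $f(x)=\exp(xX-nx^2/2)$. In the likelihood ratio of the block given the past, the factors from the policy and from the other non-probe arms cancel. The ratio is

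$$\Lambda=\frac{\sum_lc_l\int f\,dG'_l}{\sum_lc_l\int f\,dG_l},$$

where $c_l>0$ is the likelihood of the block's probe rewards in group $l$. Without a probe pull, all $c_l$ equal 1. If $w=w'$ and $n=0$, then $\Lambda=1$. The block contributes $\mathbb E_{\mathcal I}[\Lambda-1-\log\Lambda]$ to the divergence.

Call the block *typical* if all its rewards lie in $[-L,L]$. Then $|X|\le L^2$, so $e^{-2}\le f\le e$ on $\mathcal J$ and $\|f\|_*\le CL^{4M}$. Each group has mass at least $1/(2M)$. Hence $\Lambda\ge c$, which gives $\Lambda-1-\log\Lambda\le C(\Lambda-1)^2$. By (3), $|\Lambda-1|$ is at most $CL^{4M}e_1$ with a probe pull and at most $CL^{4M}e_0$ without one.

For large $T$, a block is atypical with probability at most $T^{-6}$ under either instance. We always have $|\log\Lambda|\le C(1+|X|/L^2)$, so $\mathbb E_{\mathcal I}\log^2\Lambda\le C$. By a change of measure and Cauchy–Schwarz, the atypical event contributes at most $T^{-6}+CT^{-3}\le T^{-2}$. Summing over blocks proves the lemma. □

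**Step 2: From divergence to regret.** Take a base instance $\mathcal I$ and alternatives $\mathcal I_i$, indexed by their contenders. Suppose that arm $i$ has gap at least $c\epsilon$ in $\mathcal I$, and that every other arm has gap at least $c\epsilon$ in $\mathcal I_i$.

The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. Apply it to the event that arm $i$ is pulled at least $T/2$ times. If the divergences average to at most 1, Jensen's inequality gives, for the conditional regrets,

$$\mathsf R_T(\mathcal I)+\operatorname{avg}_i\mathsf R_T(\mathcal I_i)\ge cT\epsilon. \tag{4}$$

Inequality (4) is immediate if $\mathsf R_T(\mathcal I)\ge T\epsilon$. When bounding the divergences, we may therefore assume $\mathbb E_{\mathcal I}n_1\le2T\epsilon$. Our instances will not depend on the partition. Averaging (4) over partitions then shows that one of them has regret at least $cT\epsilon$.

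**Step 3: The terms that depend on $N$.** Use uniform weights. In $\mathcal I$, arms $1,\dots,N-2$ have mean $0$ and arm $N-1$ has mean $\epsilon/2$, in all modes. In $\mathcal I_i$, for $i\le N-2$, change the means of arm $i$ in modes 1 and 2 to $\epsilon$ and $-\epsilon$.

Then (3) holds with $e_0=\epsilon^2$ and $e_1=\epsilon$. A block contains at most $L$ arms, and at most $T$ pairs of a block and an arm pulled in it occur. The average divergence is therefore at most

$$\frac{CL^{8M}}{N}\big(\epsilon^2L\,\mathbb E_{\mathcal I}n_1+\epsilon^4T\big)+\frac1T\le\frac{CL^{8M+1}T\epsilon^3}{N}+\frac1T .$$

This is at most 1 for $\epsilon=L^{-4M}(N/T)^{1/3}$, which settles $k=M$.

If $k<M$, modes 1 and 2 lie in the same group, so we may take $e_1=\epsilon^2$. The average divergence is then at most $CL^{8M}T\epsilon^4/N+1/T$. Taking $\epsilon=L^{-4M}(N/T)^{1/4}$ gives the term $N^{1/4}T^{3/4}$.

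**Step 4: A cancelling functional.** Let $k<M$, so $q\ge3$, and put $\epsilon=L^{-4M}T^{-1/(\gamma+1)}$. Let $j$ attain the maximum in (1), and set

$$n=q+j,\quad h=k-1-j,\quad n_0=n+2h=2M-1-j,\quad\kappa=D^{1/n},\quad d=\kappa^{n-1}.$$

Then $\kappa d=D$ and $d^{n_0}=D^\beta$. As $T\to\infty$, both $\kappa$ and $d$ vanish polynomially fast.

Let $(z_1,\dots,z_n)=(0,\dots,0,-1,\dots,-j)$, with $q$ zeros. Consider the $n_0+1$ functionals

$$g(0);\qquad\tfrac1i\,g'[\kappa z_1,\dots,\kappa z_i]\quad(i\in[n]);\qquad g(-l),\ g'(-l)\quad(l\in[h]).$$

They depend continuously on $\kappa$. At $\kappa=0$ the middle ones become $g^{(i)}(0)/i!$. By Hermite interpolation, for small $\kappa$ they form a basis of the dual of the polynomials of degree at most $n_0$.

Let $\tau$ be the combination that extracts the coefficient of $x^{n_0}$ from such polynomials. Its coefficients converge as $\kappa\to0$. Testing the limit on $x^n\prod_{l\le h}(x+l)^2$ shows that the coefficient of the functional with $i=n$ tends to $(h!)^{-2}$.

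Define $\sigma(f)=\eta\,\tau(g)$, where $g(x)=f(dx)$. The functional $\tau$ annihilates polynomials of degree less than $n_0$. Each basis functional is bounded by the derivatives of order at most $n_0$ on $[-M,0]$. Subtracting a Taylor polynomial from $g$ therefore gives

$$\sigma(1)=0,\qquad|\sigma(f)|\le C\eta d^{n_0}\|f\|_*=C\zeta\|f\|_*. \tag{5}$$

To expand $\sigma$, put $\tilde f(x)=f'(Dx)$. Then $g'[\kappa z_1,\dots,\kappa z_i]=\kappa^{n-i}\tilde f[z_1,\dots,z_i]$. The last divided difference is a fixed linear combination of $D^{r-1}f^{(r)}(0)$ for $r\in[q]$ and $f'(-lD)$ for $l\in[j]$. When $i=n$, the coefficient of $D^{q-1}f^{(q)}(0)$ is $1/((q-1)!\,j!)$.

Let $x_1,\dots,x_{k-1}$ be the points $-D,\dots,-jD,-d,\dots,-hd$. We have shown that

$$\sigma(f)=\sum_{r=0}^q\alpha_r\frac{f^{(r)}(0)}{r!}+\sum_{l=1}^{k-1}\big(u_lf(x_l)+v_lf'(x_l)\big), \tag{6}$$

where all coefficients are $O(\eta)$. Moreover, by (2), $\alpha_q=(c_0+o(1))\,\eta D^{q-1}=(c_0+o(1))\,\epsilon^q$ for a constant $c_0>0$.

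**Step 5: Instance construction.** We use a classical fact about moments.

**Lemma A.2.** *At $K$ distinct atoms with positive weights, the map from weights and atoms to the moments of orders $0,\dots,2K-1$ is a local diffeomorphism. Increasing only the last moment moves every atom to the right at positive speed.*

*Proof.* The differential acts on polynomials $g$ of degree at most $2K-1$ as $\sum_m(\dot w_mg(x_m)+w_m\dot x_mg'(x_m))$. It is invertible by Hermite interpolation. If only the last moment increases, at unit speed, then $g=(x-x_m)\prod_{l\ne m}(x-x_l)^2$ gives $w_m\dot x_m\prod_{l\ne m}(x_m-x_l)^2=1$. □

Let arm 1 be the contender. In $\mathcal I$, take $G_0=\frac1M\sum_{m=1}^K\delta_{m\epsilon}$ and $G_l=\frac1M\delta_{x_l}$ for $l\ge1$. Fix a small constant $a>0$. In $\mathcal I'$, give singleton $l$ the weight $w_l'=1/M+au_l$ and the mean $x_l+av_l/w'_l$. Choose $G'_0$ with $K$ atoms so that its moment of order $r$ exceeds that of $G_0$ by $a\alpha_r$, for $0\le r\le q$.

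To see that $G_0'$ exists, measure lengths in units of $\epsilon$. Since $\eta\le\epsilon^{q-1/2}$, the required changes $(a\alpha_r/\epsilon^r)_r$ tend to $(0,\dots,0,ac_0)$. For small $a$ and large $T$, Lemma A.2 provides $G'_0$ with weights at least $1/(2M)$, atoms of size $O(\epsilon)$, and largest atom at least $(K+c)\epsilon$. The weights of $\mathcal I'$ sum to 1 because $\sigma(1)=0$.

By Taylor's formula, $\int f\,d(G'_l-G_l)$ equals $a$ times the corresponding part of (6), up to an error $C(\epsilon^{q+1}+\eta^2)\|f\|_*\le C\zeta\|f\|_*$. Together with (5), this proves (3) with $e_1=\eta$ and $e_0=\zeta$.

The contender's max-mean is $K\epsilon$ in $\mathcal I$ and at least $(K+c)\epsilon$ in $\mathcal I'$. In both instances, give arms $2,\dots,N-1$ the midpoint of these two max-means as their mean in all modes. The gap conditions of Step 2 then hold, and Lemma A.1 gives

$$\mathrm{KL}\le CL^{8M}(\eta^2T\epsilon+\zeta^2T)+1/T\le CL^{8M}T\epsilon^{\gamma+1}+1/T\le1 .$$

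Step 2 yields regret $\widetilde\Omega(T^{\gamma/(\gamma+1)})$. Taking the larger of this bound and that of Step 3 completes the proof. □

### A.2 Proof of Proposition 3.2

Start from uniform weights on $M$ distinct points that are symmetric about 0. By Lemma A.2, we can raise the moment of order $2M-1$ by a small constant while fixing the lower ones. This gives weights $w_m\ge1/(2M)$ and atoms $x_m$ with $\max_mx_m+\min_mx_m>0$. The odd moments of order below $2M-1$ remain zero.

Use these weights in both instances. Give the contender the means $-\epsilon x_m$ in $\mathcal I$ and $\epsilon x_m$ in $\mathcal I'$. Its max-means differ by $c\epsilon$, and we put the other non-probe arms at their midpoint. The moments agree through order $2M-2$, so (3) holds with $e_0=\epsilon^{2M-1}$ and $e_1=1$.

Blocks now have length one, so no block contains both the contender and the probe. Lemma A.1 gives $\mathrm{KL}\le CL^{8M}T\epsilon^{4M-2}+1/T$. Apply Step 2 of Appendix A.1 with $\epsilon=L^{-4M}T^{-1/(4M-2)}$. □

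### A.3 Proof of Lemma 3.3

*Proof Outline:* We estimate correlations at positive lags and extrapolate to lag zero with the Cayley–Hamilton theorem.

**Step 1: Positive lags.** Put $X_i=\operatorname{diag}(\mathbf x_i)$. For $\ell\in[2M]^{n-1}$, define

$$V_\ell=w^\top X_1P^{\ell_1}X_2\cdots P^{\ell_{n-1}}X_n\mathbf 1 .$$

A *window* pulls the arms of $\mathbf x_1,\dots,\mathbf x_n$ at successive lags $\ell_1,\dots,\ell_{n-1}$, and pulls the first of these arms in between. Let $Y$ be the product of the $n$ rewards, with each reward squared if its feature is a second moment. By conditional independence and (C1), $\mathbb E[Y^2\mid\text{modes}]\le C$. In stationarity, $\mathbb EY=V_\ell$.

Run $J$ consecutive windows. By (C2), each transition contracts total variation by a factor of at most $1-\bar w$. So, given everything up to the end of window $j'\ge0$, the mean of $Y_j$ for $j>j'$ is within $C(1-\bar w)^{j-j'}$ of $V_\ell$. The average of the $J$ products thus has conditional mean squared error at most $C/J$.

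With $J=\lceil C/\xi'^2\rceil$, this average is within $\xi'$ of $V_\ell$ with conditional probability at least $3/4$. Take the median of $C\log T$ successive averages. By Azuma's inequality and a union bound, all $V_\ell$ are estimated within $\xi'$ except with probability $T^{-2}$.

**Step 2: Lag zero.** Choose any $P'$ satisfying (C2), with stationary law $w'$, and any vectors $\mathbf x'_i\in[-A,A]^M$, whose values $V'_\ell$ are within $\xi'$ of the estimates. The true parameters are feasible. Return $\sum_mw'_m\prod_ix'_{i,m}$.

The polynomial $\det(xI-P)\det(xI-P')$ annihilates both matrices. It is monic of degree $2M$, its roots lie in the closed unit disc, and its constant term has modulus at least $\lambda^2$. Hence there are coefficients $c_r$ with

$$I=\sum_{r=1}^{2M}c_rP^r=\sum_{r=1}^{2M}c_rP'^r,\qquad\sum_r|c_r|\le4^M/\lambda^2 .$$

It follows that $\langle\mathbf x_1\cdots\mathbf x_n\rangle=\sum_\ell c_{\ell_1}\cdots c_{\ell_{n-1}}V_\ell$. The returned value is the same combination of the $V'_\ell$. The error is at most $2\xi'(4^M/\lambda^2)^{n-1}$, so $\xi'=c\xi$ suffices. □

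### A.4 Proof of Proposition 3.4

*Proof Outline:* The probe splits the modes into $k$ groups. Interpolation, as in Wu and Yang (2020), handles every group except a tight cluster of $K$ modes. For such a cluster we need its $q$-th moment to accuracy $\epsilon^q$. The following test polynomial, which is dual to the functional (6), extracts that moment.

**Lemma A.3.** *Let $k<M$, $D\in(0,1]$ and $x_1,\dots,x_{k-1}\in[-C,C]$. There is a polynomial $p(x)=x^q+\sum_{q<r\le2M-1}p_rx^r$ such that $D^\beta\|p\|\le CD^{q-1}$ and $|p(x_l)|+|p'(x_l)|\le CD^{q-1}$ for every $l$.*

*Proof.* List the points with $|x_l|>D$ as $\xi_1,\dots,\xi_J$, so that $y_l=|\xi_l|$ is nondecreasing. Put

$$E_l=\frac{y_l^{q+l}}{y_1\cdots y_l},\qquad\text{so that}\qquad\frac{E_{l+1}}{E_l}=\Big(\frac{y_{l+1}}{y_l}\Big)^{q+l}.$$

Let $\Gamma\ge1$ be a large constant, chosen below. Let $j$ be the least index in $\{0,\dots,J-1\}$ with $E_{j+1}>\Gamma^jD^{q-1}$, or $j=J$ if there is none. Then

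$$E_l\le\Gamma^{l-1}D^{q-1}\qquad(l\le j). \tag{7}$$

Set $n=q+j$, $h=J-j$ and $\psi(x)=x^{q-1}\prod_{l\le j}(x-\xi_l)$. Since $J\le k-1$, we have $n+2h\le2M-1-j$. We build a polynomial $F$ of degree at most $n+2h$ with $F(0)=0$ and $F'=\psi S$, such that $F$ and $F'$ vanish at $\xi_{j+1},\dots,\xi_J$.

If $h=0$, take $S=1$ and $F(x)=\int_0^x\psi$. Then $\|F\|\le C$.

If $h\ge1$, put $d=y_{j+1}$. The choice of $j$ gives $d^n>D^{q-1}y_1\cdots y_j\ge D^{n-1}$. When $j\ge1$, it also gives $E_{j+1}/E_j>\Gamma$, and so $y_j/d\le\Gamma^{-1/(2M)}$. Define

$$\tilde\psi(u)=u^{q-1}\prod_{l\le j}(u-\xi_l/d),\qquad Q(u)=\prod_{l>j}(1-ud/\xi_l)^2 .$$

The polynomial $Q$ has bounded coefficients and $Q(0)=1$. We seek $U=u^n+\sum_{i=1}^{n-1}c_iu^i$ such that $\tilde\psi$ divides $(UQ)'$. This is a system of $n-1$ linear equations in the $c_i$.

When $\tilde\psi=u^{n-1}$, the system is triangular with diagonal $1,\dots,n-1$. Its solution is $U=u^n$, and the quotient $nQ+uQ'$ equals $n$ at zero. For large $\Gamma$, $\tilde\psi$ is close to $u^{n-1}$. By continuity, uniformly in $Q$, the system then has a bounded solution, and the quotient $\tilde S=(UQ)'/\tilde\psi$ has bounded coefficients and $\tilde S(0)\ge1$.

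Put $F(x)=d^n(UQ)(x/d)$ and $S(x)=\tilde S(x/d)$. Then $F'=\psi S$, $|S|\le C$ on $[-d,d]$, and $\|F\|\le Cd^{-2h}\le CD^{-2h(n-1)/n}$.

In both cases, let $p=qF\big/\big(S(0)\prod_{l\le j}(-\xi_l)\big)$. Then

$$p(0)=0,\qquad p'(x)=qx^{q-1}\,\frac{S(x)}{S(0)}\prod_{l\le j}(1-x/\xi_l),$$

so $p$ has the required form. We check the three kinds of points.

- For $|x|\le D$, we have $|p(x)|+|p'(x)|\le CD^{q-1}$.
- For $l\le j$, we have $p'(\xi_l)=0$. Integrating $p'$ gives $|p(\xi_l)|\le CE_l$, which is at most $CD^{q-1}$ by (7).
- For $l>j$, we have $p(\xi_l)=p'(\xi_l)=0$.

Finally, $\|p\|\le CD^{-j-2h(n-1)/n}$, and by (1),

$$q-1+j+\frac{2h(n-1)}n=\frac{(n-1)(n+2h)}n\le\beta .$$

Hence $D^\beta\|p\|\le CD^{q-1}$. □

*Proof of the proposition.* We may assume that $\epsilon$ is below a small constant, since $W_1\le C$ in any case.

**Step 1: Reduction to the line.** The two marginals have at most $2M$ atoms in total. By a union bound over a random angle, there is a unit vector $(e_1,e_2)$ whose projection preserves every distance between atoms up to a factor $c$. Put $x=e_1y+e_2z$. Couplings of the projections lift to the plane, so it suffices to compare the two laws of $x$.

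Let $\sigma$ be their difference. For $u,v\le2M-1$, the integrals of $b^ux^v$ differ by at most $C\eta$, and $|\sigma(x^v)|\le C\zeta$.

**Step 2: Interpolating a step.** Take nodes $z_0<\dots<z_n$ in $[-C,C]$, and a gap of length $g$ between two adjacent nodes. Let $H$ equal 1 to the left of the gap and 0 to its right.

A divided difference of $H$ of positive order on consecutive nodes vanishes unless these nodes straddle the gap. If they do, its denominator is at least $g$. By induction, every such difference of order $r$ has modulus at most $(2/g)^r$. One more use of the recursion gives

$$|H[z_0,\dots,z_n]|\le\frac{2(2/g)^{n-1}}{z_n-z_0}. \tag{8}$$

**Step 3: Groups.** Pool the $b$-values of both lists. Between any two consecutive ones of the $k$ separated values, the pooled values leave a gap of length at least $\Delta/(4M)$. These $k-1$ gaps define $k$ groups. By Step 2 and Newton's interpolation formula, each group's indicator agrees on the pooled values with a polynomial in $b$ of degree at most $2M-1$ and bounded coefficients.

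Let $\sigma_l$ be the part of $\sigma$ that comes from group $l$. Then

$$|\sigma_l(x^v)|\le C\eta\qquad(0\le v\le2M-1). \tag{9}$$

Each group contains a mode of the first list. By (9) with $v=0$, it also contains a mode of the second. So each group contains at most $K$ modes of each list. If it contains exactly one of each, (9) shows that their weights and their $x$-values differ by at most $C\eta$.

When $k=M$, this applies to every group and $\eta=\epsilon$, so we are done. From now on $q\ge3$.

**Step 4: Gaps within a group.** The distance we must bound is at most $\sum_l\int_{-C}^C|\sigma_l((-\infty,t])|\,dt$. Fix $l$, and let $z_0<\dots<z_n$ be the distinct $x$-values in group $l$. Then $n\le q$.

Outside $[z_0,z_n]$, the integrand is at most $C\eta\le C\epsilon$. Gaps of length at most $\epsilon$ contribute at most $C\epsilon$ in total. For a gap of length $g>\epsilon$, with step function $H$, it suffices to prove

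$$|\sigma_l(H)|\le C(\epsilon/g)^{q-1}, \tag{10}$$

because the right side is at most $C\epsilon/g$.

Translate $x$ so that $z_0=0$. This changes the moment bounds only by constant factors. If $n<q$, Newton's formula and (9) give $|\sigma_l(H)|\le C\eta g^{1-q}$. Since $\eta\le\epsilon^{q-1/2}$, this proves (10).

Now let $n=q$ and put $R=z_q\ge g$. The last Newton polynomial is $x^q$ plus lower terms whose coefficients are $O(R)$. Using (8) for its coefficient, we obtain

$$|\sigma_l(H)|\le Cg^{1-q}\big(\eta+|\sigma_l(x^q)|/R\big). \tag{11}$$

If $R\ge\sqrt\epsilon$, then (9) and (11) give (10).

**Step 5: A tight cluster.** The remaining case is $n=q$ and $R<\sqrt\epsilon$. Group $l$ then contains $K$ modes of each list, so every other group contains exactly one of each.

For $r>q$, the measure $\sigma_l$ annihilates $x^{r-q-1}\prod_{i=0}^q(x-z_i)$. By (9), it follows that $|\sigma_l(x^r)|\le CR\eta\le C\zeta$ for $q<r\le2M-1$.

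Apply Lemma A.3 to the first list's $x$-values $x_{l'}$ in the other $k-1$ groups. By Step 3 and Taylor's formula,

$$|\sigma_{l'}(p)|\le C\eta\big(|p(x_{l'})|+|p'(x_{l'})|\big)+C\eta^2\|p\|\qquad(l'\ne l).$$

Using $\eta^2\le\zeta$ and (2), we conclude that

$$\begin{aligned}|\sigma_l(x^q)|&\le|\sigma(p)|+|\sigma_l(p-x^q)|+\sum_{l'\ne l}|\sigma_{l'}(p)|\\&\le C\zeta\|p\|+C\eta D^{q-1}\le C\eta D^{q-1}=C\epsilon^q .\end{aligned}$$

Since $R>\epsilon$, inequality (11) again gives (10). □

### A.5 Proof of Theorem 3.5

*Proof Outline:* Active arms are nearly optimal, so pulling them is cheap. When $k<M$, the core set makes the number of high-order queries independent of $N$.

The algorithm stops at round $T$, and it plays arbitrarily if a step has no feasible choice. It makes at most $T$ oracle calls. All completed calls are therefore accurate except with probability $1/T$. Every gap is at most $C\rho$, so the exceptional event contributes $C\rho$ to the regret. We work on its complement.

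**Step 1: Finding a probe.** For each arm, estimate the moments of its two features to a small constant accuracy, and fit a list with $b\equiv0$. Proposition 3.4, used with $k=1$, makes the $W_1$ error at most $\bar w\Delta/8$. Every true mean is then within $\Delta/8$ of a fitted mean, and conversely.

By (C3), some arm has $k$ fitted means that are pairwise $3\Delta/4$ apart. Any such arm has $k$ true means that are pairwise $\Delta/2$ apart, and we select one. This step costs regret $\widetilde O(\rho N)$, and $N\le T\epsilon_*$.

**Step 2: The core set.** Let $k<M$. In each phase, start with $\mathcal S=\emptyset$ and process the features $\mathbf x$ of the active arms one at a time. Define

$$Q(c)=\Big\langle\Big(\mathbf x-\sum_{\mathbf u\in\mathcal S}c_{\mathbf u}\mathbf u\Big)^2\Big\rangle .$$

Query all products of two members of $\mathcal S\cup\{\mathbf x\}$ to accuracy $\epsilon^2/(|\mathcal S|+1)$. By Cauchy–Schwarz, the plug-in estimate $\hat Q$ is within $2\epsilon^2$ of $Q$ on the ball $\|c\|_2\le1$.

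If some $c$ in this ball has $\hat Q(c)\le3\epsilon^2$, represent $\mathbf x$ by $\sum c_{\mathbf u}\mathbf u$. The error in each coordinate is at most $\epsilon\sqrt{5/\bar w}$. Otherwise add $\mathbf x$ to $\mathcal S$ and represent it by itself.

We bound $|\mathcal S|$ by determinant doubling, as in Abbasi-Yadkori et al. (2011). Give $\mathbb R^M$ the inner product $\langle\mathbf x\mathbf y\rangle$, and put $\Sigma=\epsilon^2I+\sum_{\mathbf u\in\mathcal S}\mathbf u\otimes\mathbf u$. Just before $\mathbf x$ is added, $Q>\epsilon^2$ on the unit ball. The ridge regression identity then gives

$$\epsilon^2\langle\mathbf x\,\Sigma^{-1}\mathbf x\rangle=\min_c\big(Q(c)+\epsilon^2\|c\|_2^2\big)\ge\epsilon^2 .$$

So each addition at least doubles $\det\Sigma$. Hence $2^{|\mathcal S|}\le(1+C|\mathcal S|/\epsilon^2)^M$, and $|\mathcal S|\le C\log T$.

For line 2(b), query every product of at most $2M-1$ copies of $\mathbf b$ and at most $2M-1$ core features. Use accuracy $\eta/(|\mathcal S|+1)^{2M}$, or $\zeta/(|\mathcal S|+1)^{2M}$ for products of core features alone. This takes $(\log T)^C$ queries. By multilinearity, they give the required moments for all active arms.

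**Step 3: Elimination.** For each active arm $i$, the list $\sum_mw_m\delta_{(b_m,y^i_m,z^i_m)}$ is feasible in line 2(c). Proposition 3.4 applies to this list and the fitted one. The vectors $\mathbf y^i,\mathbf z^i$ are within $C\epsilon$ of the true features, and the map $(y,z)\mapsto(y,z-y^2)$ is Lipschitz on $[-A,A]^2$. Therefore $W_1(\hat\theta^i,\theta^i)\le C_0\epsilon$ for a constant $C_0$.

Every score is thus accurate to within $C_0\rho\epsilon$. An optimal arm is never deactivated, and every survivor has gap at most $4C_0\rho\epsilon$. In particular, all arms active during the phase with accuracy $\epsilon$ have gap at most $C\rho\epsilon$.

**Step 4: Final regret bound.** If $k=M$, then $\eta=\epsilon$ and $\zeta=\epsilon^{3/2}$. A phase spends $\widetilde O(N\epsilon^{-2})$ rounds on queries involving the probe, and $\widetilde O(N\epsilon^{-3})$ rounds on active arms alone. Its regret is $\widetilde O(\rho N\epsilon^{-2})$.

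If $k<M$, a phase spends $\widetilde O(\eta^{-2})$ rounds on queries involving the probe, and $\widetilde O(N\epsilon^{-4}+\zeta^{-2})$ rounds on active arms alone. Its regret is $\widetilde O(\rho N\epsilon^{-3}+\rho\epsilon^{-\gamma})$.

Since $\epsilon\ge\epsilon_*$, both bounds are $\widetilde O(\rho T\epsilon_*)$. There are $O(\log T)$ phases, and line 3 adds at most $C\rho T\epsilon_*$. This proves the theorem. □
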